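\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bn}{\bar\nabla}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\MA}{MA}

\title{Generic Consistency and Asymptotic Normality of All Stationary\\ Solutions in Difference-of-Convex Empirical Risk Minimization}
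\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines, for generic problem data, the large-sample behavior of all stationary solutions of a nonconvex nonsmooth empirical risk minimization problem. The loss is any difference of convex functions with square integrable Lipschitz moduli. The data distribution is otherwise arbitrary, and no smoothness, growth, or second-order condition is placed on the population risk. Genericity refers to a finite-dimensional parameter. It may be a linear term in the objective or, for least squares with an identifiable model, the unknown regression function itself, in which case the estimator is not modified at all. Outside a set of parameters whose Lebesgue measure tends to zero, we prove that with probability tending to one: (a) every empirical directional stationary point is close to one of finitely many directional stationary points of the population risk, and (b) every empirical Clarke stationary point has a linear expansion with remainder $o(N^{-1/2})$. This yields $\sqrt N$-consistency, Gaussian limits for stationary points and values, and a valid bootstrap. Examples show that exceptional parameters exist and cannot be confined to a fixed null set.
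\end{abstract}

\begin{center}
\parbox{0.95\hsize}{{\bf KEY WORDS:} Directional stationarity; Difference-of-convex functions; Consistency; Asymptotic normality; Genericity; Monge--Amp\`ere measure; Nonsmooth regression.}
\end{center}

\section{Introduction}

Let $X\subset\R^p$ be a compact convex set, let $\cL(x;\omega)$ be a random loss, and let $\omega^1,\omega^2,\dots$ be independent copies of $\omega$. The population and empirical risk minimization problems are
\begin{equation}\label{eq:problems}
\operatorname*{minimize}_{x\in X}\ \cM(x)\triangleq\E\,\cL(x;\omega)
\qquad\text{and}\qquad
\operatorname*{minimize}_{x\in X}\ \cM_N(x)\triangleq\frac1N\sum_{n=1}^N\cL(x;\omega^n).
\end{equation}
When the loss is nonconvex and nondifferentiable, a solver returns some stationary point of the empirical problem, and the user has little control over which one. The statistical questions therefore concern all stationary points at once. Does each lie near a population stationary point of the same kind? How near, and with what limiting distribution?

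Qi, Cui, Liu and Pang \cite{QCLP} raised these questions for d(irectional)-stationary points of composite difference-max losses. They proved consistency for the more restrictive $\eps$-strong d-stationary points with fixed $\eps>0$. For d-stationary points they needed the inactive pieces of the model to be uniformly separated from the active ones. Their limit law for stationary values assumes a piecewise affine model, their $N^{-1/2}$ rate assumes quadratic growth as well, and they obtain no limit law for the points. Rates and distributions for general piecewise smooth problems under weaker assumptions were left open.

For smooth losses, empirical and population stationary points correspond one-to-one when the population Hessians are nondegenerate \cite{MBM}. Such a correspondence can fail without smoothness: sharp empirical local minimizers may accumulate at population saddle points \cite{WDJ}. The known limit laws for nonsmooth problems, such as \cite{KR,DDJ}, assume regularity of the population problem at the limit point, in the form of a differentiable solution map or an active manifold with a second-order condition. Conditions of this type hold generically for smooth and for semialgebraic programs \cite{SR,DIL}. An expectation under an unspecified distribution belongs to neither class. Even $\E|x-\omega|$ may have a Cantor measure as its second derivative.

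Another line of work compares empirical and population subdifferentials; see \cite{SX,DD} for Clarke regular losses. Tian and Royset showed that uniform convergence can fail for convex losses \cite{TR1}, but holds for definable ones \cite{TR2}. Their positive result gives consistency of limiting and Clarke stationary points. It does not cover d-stationarity, which is not preserved under limits, and it gives no rate for the points. For convex problems, Areces, Duchi and Sommers \cite{ADS} use a random linear tilt to bound the population stationarity residual.

We show that, for generic problem data, the regularity assumptions at the limit point can be dropped. The population problem then has finitely many critical points $x^*$, each with a matrix $H(x^*)$ that acts as an inverse Hessian. Every empirical stationary point $x$ satisfies, for one of these $x^*$,
\[
x=x^*-H(x^*)\,\frac1N\sum_{n=1}^N\zeta^n+o_{\IP}(N^{-1/2}),\qquad \zeta^n\in\partial_C\cL(x^*;\omega^n),
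\]
and $x^*$ is d-stationary whenever $x$ is. Here $\partial_C$ is the Clarke subdifferential, and ``generic'' means convergence in measure over a parameter, as explained in Section~\ref{sec:structure}. In summary:
\begin{itemize}
\item we prove consistency of d-stationary points themselves, with no $\eps$-strengthening, separation condition, or uniform law for subdifferentials (Theorem~\ref{th:consistency});
\item we establish the above expansion for all stationary points simultaneously, and deduce Gaussian limits and bootstrap validity (Theorem~\ref{th:main} and Corollary~\ref{co:clt});
\item we apply these results to the unmodified least-squares estimator of a nonsmooth model with a generic regression function (Theorem~\ref{th:regression});
\item we show that convergence in measure cannot be improved to convergence for almost every parameter (Section~\ref{sec:exceptions}).
\end{itemize}

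Several tools come from convex geometry. Lemma~\ref{lm:cover} is a functional form of the cap covering of Ewald, Larman and Rogers \cite{ELR}. That covering was used in \cite{PZ,FPR} to bound the size of the subdifferential graph of a difference of convex functions, and Lemma~\ref{lm:volume} is a localized parametric version of this idea. The measure $\lambda$ in Proposition~\ref{pr:core} is a component of the differential cycle of \cite{PR}, and our use of functions of bounded variation follows the slicing argument of \cite{AK}. The treatment of kinks by partial minimization goes back to \cite{Zaj}.

\section{Problem Structures and Examples}\label{sec:structure}

We embed \eqref{eq:problems} in the family of losses
\[
\cL_\theta(x;\omega)\triangleq\cL^0(x;\omega)+\sum_{j=1}^q\theta_j\,\cL^j(x;\omega),\qquad\theta\in\Theta\triangleq[-1,1]^q .
\]
Any bounded box of parameters reduces to $\Theta$ by rescaling. The expectations of $\cL_\theta$ and $\cL^j$ are $\cM_\theta$ and $\cM^j$, and their sample means are $\cM_{N,\theta}$ and $\cM_N^j$. For any other random function, omitting $\omega$ denotes the expectation and a subscript $N$ denotes the sample mean. A prime denotes the one-sided directional derivative in $x$. We write $|\cdot|$ for Lebesgue measure and $\BB$ for the Euclidean unit ball.

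\begin{assumption}\label{as:dc}
For $j=0,\dots,q$ we have $\cL^j=g^j-h^j$, where $g^j$ and $h^j$ are integrable in $\omega$, convex in $x\in\R^p$, and Lipschitz in $x$ with square integrable moduli.
\end{assumption}

It suffices to check this on a convex neighborhood of $X$, because a Lipschitz convex function extends to $\R^p$ with the same modulus. We put $G\triangleq\sum_j(g^j+h^j)$ and let $\ell(\omega)$ be a square integrable Lipschitz modulus common to $G$ and all $\cL_\theta$.

The second assumption says that the parameter can push the objective in every direction. It involves no derivative of $\cL^0$. Let $\Phi\triangleq(\cM^1,\dots,\cM^q)$ and $\Phi_N\triangleq(\cM_N^1,\dots,\cM_N^q)$.

\begin{assumption}\label{as:rich}
A Borel set $X_0\subseteq X$ and a scalar $c_0>0$ are given such that $\|\Phi'(x;d)\|_1\ge c_0\|d\|$ for all $x\in X_0$ and $d\in\R^p$. With probability tending to one, the same holds for $\Phi_N$.
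\end{assumption}

\begin{example}[A generic linear term]\label{ex:tilt}
For $\cL_\theta(x;\omega)=\cL^0(x;\omega)-\ip{\theta}{x}$, Assumption~\ref{as:rich} holds with $X_0=X$. Thus only Assumption~\ref{as:dc} is needed. If $\phi$ is convex and $L$-Lipschitz on $\R$ and $g,h$ are convex, then
\[
\phi(g-h)+L(g+h)=\sup_{|t|\le L}\{(L+t)g+(L-t)h-\phi^*(t)\}
\]
is convex. Hence the composite difference-max losses of \cite{QCLP} are covered, including piecewise affine regression and two-layer ReLU networks. No identifiability is required.
\end{example}

\begin{example}[A generic regression function]\label{ex:reg}
Suppose the response is $z=z^0+\sum_j\theta_j\psi_j(\xi)$, where $\omega=(\xi,z^0)$ has an arbitrary law, and a model $m(x;\xi)$ is fitted by least squares. Up to a term free of $x$, the loss $(z-m)^2$ equals $\cL_\theta$ with $\cL^0=m^2-2z^0m$ and $\cL^j=-2\psi_jm$. Here $\theta$ describes the unknown truth and plays no part in the estimation procedure. We return to this example in Section~\ref{sec:application}.
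\end{example}

Unless stated otherwise, probabilities are computed with $\theta$ uniform on $\Theta$ and independent of the sample. To interpret this, let $\pi_N(\theta)$ be the probability that a conclusion fails when $\theta$ is fixed. The conclusion holds with probability tending to one exactly when
\begin{equation}\label{eq:inmeasure}
|\{\theta\in\Theta:\pi_N(\theta)>\eta\}|\longrightarrow0\qquad\text{for every }\eta>0 .
\end{equation}
The uniform law may therefore be replaced by any law with a density. Events quantified over $x$ are projections of measurable sets, and all measures are completed.

\section{Concepts of Stationarity}

A point $x\in X$ is {\sl d-stationary} for $\cM_\theta$ if $\cM_\theta'(x;d)\ge0$ for all $d\in X-x$. It is {\sl Clarke stationary} if $0\in\partial_C\cM_\theta(x)+\mathcal N(x;X)$, where $\mathcal N(x;X)$ is the normal cone. We call it {\sl critical} if
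\[
\cM_\theta'(x;d)+G'(x;d)+G'(x;-d)\ge0\qquad\forall\,d\in X-x .
\]
Each notion implies the next, and all three coincide where $G$ is differentiable. Let $\cD(\theta)\subseteq\cC(\theta)$ be the sets of d-stationary and critical points that lie in $X_0$. The sets $\cD_N(\theta)\subseteq\cC_N(\theta)$ are defined in the same way from $\cM_{N,\theta}$ and $G_N$.

We say that a finite convex function $F$ {\sl controls} $f$ if $g=(F+f)/2$ and $h=(F-f)/2$ are convex. Thus $G$ controls every $\cM_\theta$. Associated with $F$ are
\[
\Delta(x)\triangleq\partial F(x)-\partial F(x),\qquad w(x;d)\triangleq F'(x;d)+F'(x;-d),\qquad V(x)\triangleq\operatorname{span}\Delta(x).
\]
The function $w(x;\cdot)$ is the support function of $\Delta(x)$. With $\gamma$ a standard Gaussian vector, define the {\sl averaged gradient}
\[
\bn f(x)\triangleq\E_\gamma[\,f'(x;\gamma)\,\gamma\,].
\]
It is linear in $f$, Borel in $x$, and commutes with expectation over $\omega$. By Gaussian integration by parts, it is the mean gradient of $f'(x;\cdot)$. Hence its norm is at most the Lipschitz modulus of $f$, and it belongs to $\partial f(x)$ when $f$ is convex. Since $\partial F=\partial g+\partial h$, a controlled function satisfies
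\begin{equation}\label{eq:basic}
\partial_Cf(x)\subseteq T(x)\triangleq\partial g(x)-\partial h(x)\subseteq\bn f(x)+\Delta(x),
\qquad |f'(x;d)-\ip{\bn f(x)}{d}|\le w(x;d).
\end{equation}

In Sections~\ref{sec:consistency} and~\ref{sec:rate} we use the enlarged control function
\begin{equation}\label{eq:F}
F(x;\omega)\triangleq2G(x;\omega)+5(\E\ell+1)\dist(x,X)+\tfrac12\|x\|^2 .
\end{equation}
Let $x$ be critical. By \eqref{eq:basic} applied with $G$ and convex duality, $\bn\cM_\theta(x)+2u+n=0$ for some $u\in\partial G(x)-\partial G(x)$ and $n\in\mathcal N(x;X)$. Here $\|n\|\le5\E\ell$, and $\partial\dist(\cdot,X)(x)=\mathcal N(x;X)\cap\BB$. With $\Delta$ and $\Delta_N$ formed from $F$ and $F_N$, we obtain
\begin{equation}\label{eq:crit}
x\in\cC(\theta)\ \Rightarrow\ \bn\cM_\theta(x)\in\Delta(x),\qquad\quad
x\in\cC_N(\theta)\ \Rightarrow\ \bn\cM_{N,\theta}(x)\in\Delta_N(x),
\end{equation}
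the latter whenever $N^{-1}\sum_n\ell(\omega^n)\le\E\ell+1$.

\section{Sensitivity of Critical Points}\label{sec:geometry}

This section is deterministic. Here $F$ is any finite function on $\R^p$ such that $F-\frac12\|\cdot\|^2$ is convex. Its Monge--Amp\`ere measure is $\mu(E)\triangleq|\partial F(E)|$. This is a Radon measure, and it depends weakly continuously on $F$ under locally uniform convergence \cite[Chapter~2]{Fig}. Put
\[
\Lambda(x,z)\triangleq F(x)+F^*(z)-\ip{x}{z}\ge0,\qquad B_\eps(x)\triangleq\{z:\Lambda(x,z)\le\eps\}.
\]
The set $B_\eps(x)$ is the $\eps$-subdifferential of $F$ at $x$. It is compact and convex, and it contains $\partial F(x)+\sqrt{2\eps}\,\BB$.

We often use John's theorem: for each convex body $B$ there are a point $o$ and a centered ellipsoid $\mathcal E$ with $o+\mathcal E\subseteq B\subseteq o+p\mathcal E$. In particular, $|B-B|\le(2p)^p|B|$.

\subsection{A volume estimate}

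\begin{lemma}\label{lm:cover}
Let $K$ be compact and $\eps>0$. There are finitely many $x_i\in K$ and a Borel partition $\{K_i\}$ of $K$ such that the sets $B^i\triangleq B_{(4p+4)\eps}(x_i)$ satisfy
\[
B_\eps(x)\subseteq B^i\quad\forall\,x\in K_i,\qquad\quad\sum_i|B^i|\le C_p\Big|\bigcup_{x\in K}B_\eps(x)\Big| .
\]
Here $C_p$ depends only on $p$, and the last volume decreases to $\mu(K)$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
Let $M(x)=o+\mathcal E/2$, where $o+\mathcal E$ is the John ellipsoid of $B_\eps(x)$. Choose a maximal disjoint family $\{M(x_i)\}$ with $x_i\in K$. It is finite, since these sets lie in a bounded region and their volumes are bounded below.

Given $x\in K$, take $i$ and $y\in M(x)\cap M(x_i)$. The affine function $l=\Lambda(x_i,\cdot)-\Lambda(x,\cdot)$ is at least $-\eps$ on $B_\eps(x)$, and $l(y)\le\eps$. For $z\in B_\eps(x)$, the point $y-(z-y)/(2p+1)$ also lies in $B_\eps(x)$. Hence $l(z)\le(4p+3)\eps$, so $z\in B^i$.

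As $\Lambda(x_i,\cdot)$ is convex with minimum zero, $|B^i|\le(4p+4)^p|B_\eps(x_i)|\le C_p|M(x_i)|$. Summing gives the bound. Finally, the compact sets $\bigcup_{x\in K}B_\eps(x)$ decrease to $\partial F(K)$.
\end{proof}

\begin{lemma}\label{lm:volume}
Suppose $F$ controls $f_\theta=f^0+\sum_{j=1}^q\theta_jf^j$ for all $\theta\in\Theta$. Let $J(x)$ have columns $\bn f^1(x),\dots,\bn f^q(x)$, and let $E$ be a Borel set on which
\begin{equation}\label{eq:transversal}
\|J(x)^\top d\|_1+w(x;d)\ge c\|d\|\qquad\forall\,d\in\R^p,
\end{equation}
where $c>0$. Then, with $C$ depending only on $p$, $q$ and $c$,
\[
\int_\Theta\#\{x\in E:\bn f_\theta(x)\in\Delta(x)\}\,d\theta\le C\mu(E).
\]
\end{lemma}

\begin{proof}
Let $K\subseteq E$ be compact and apply Lemma~\ref{lm:cover}. Fix $x\in K_i$ and write $f_\theta=g-h$ with $g+h=F$. Put $u=\bn g(x)$ and $v=\bn h(x)$. Since $u+v\in\partial F(x)\subseteq B^i$, the two nonnegative numbers
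\[
g(x_i)-g(x)-\ip{u}{x_i-x}\qquad\text{and}\qquad h(x_i)-h(x)-\ip{v}{x_i-x}
\]
sum to at most $(4p+4)\eps$. So $u$ and $v$ are $(4p+4)\eps$-subgradients of $g$ and $h$ at $x_i$. Consequently $u+\bn h(x_i)$ and $\bn g(x_i)+v$ lie in $B^i$, and subtraction gives $\bn f_\theta(x)-\bn f_\theta(x_i)\in B^i-B^i$. If also $\bn f_\theta(x)\in\Delta(x)$, then $\theta$ belongs to
\[
\Theta_i\triangleq\{\theta\in\Theta:\bn f_\theta(x_i)\in Q_i\},\qquad Q_i\triangleq2(B^i-B^i).
\]

By \eqref{eq:transversal}, each $y\in c\BB$ equals $J(x_i)\theta'+e$ for some $\theta'\in\Theta$ and $e\in\Delta(x_i)\subseteq Q_i$. Then
\[
\Theta_i+\theta'\subseteq\{\theta\in2\Theta:\bn f_\theta(x_i)-y\in2Q_i\}.
\]
Taking volumes and integrating over $y$ gives $|\Theta_i|\,|c\BB|\le|2\Theta|\,|2Q_i|$. Summing over $i$ and letting $\eps\downarrow0$, we find that the parameters with a solution in $K$ have measure at most $C\mu(K)$.

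By measurable selection and Lusin's theorem, the same bound holds for Borel subsets of $E$. Apply it to the cells of the dyadic partitions of $E$, sum, and use monotone convergence.
\end{proof}

Taking $f_\theta=f-k\ip{\theta}{\cdot}$ for $k=1,2,\dots$ and using \eqref{eq:basic}, we obtain for any controlled $f$:
\begin{equation}\label{eq:lusinN}
T^{-1}(v)\text{ is locally finite for a.e.\ }v,\qquad\text{and}\qquad\mu(E)=0\ \Rightarrow\ |T(E)|=0 .
\end{equation}

\subsection{Differentiable dependence on the parameter}

Call a measurable map {\sl countably $C^1$} if its domain is covered, up to a null set, by countably many sets on each of which it agrees with a $C^1$ map. Lipschitz functions and functions of bounded variation have this property \cite[Section~6.6]{EG}. We shall prove it for branches of critical points.

The difficulty is that $\mu$ may be singular, so the critical points may lie where no Hessian exists. The next lemma replaces the density theorem in that situation. Put $D_\eps(x)\triangleq\eps\,(B_\eps(x)-B_\eps(x))^\circ$, where $\circ$ denotes the polar set. Note that $D_\eps(x)\subseteq\sqrt\eps\,\BB$.

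\begin{lemma}\label{lm:density}
{\rm(a)} If $x'\in x+\frac12D_\eps(x)$, then $\partial F(x)\subseteq B_\eps(x')$ and $|B_\eps(x')|\le2^p|B_\eps(x)|$.

{\rm(b)} Let $K$ be compact with $\mu(K)>0$. There are $c>0$, $\eps_m\downarrow0$ and $x_m\in K$ such that, with $b_m=|B_{\eps_m}(x_m)|$ and $D_m=D_{\eps_m}(x_m)$,
\[
\mu\big(K\cap(x_m+\tfrac14D_m)\big)\ge c\,b_m,\qquad\quad\mu\big((x_m+\tfrac12D_m)\setminus K\big)=o(b_m).
\]
\end{lemma}

\begin{proof}
(a) Let $z\in\partial F(x)$ and $z'\in B_\eps(x')$. Let $t\ge0$ be the least number with $z'-z\in t(B_\eps(x)-z)$. Then
\[
\Lambda(x,z')+\Lambda(x',z)=\Lambda(x',z')+\ip{x'-x}{z'-z}\le\Lambda(x',z')+t\eps/2 .
\]
If $t>1$, convexity gives $\Lambda(x,z')\ge t\eps$. So $t\le2$ in all cases, which proves the volume bound. Choosing $z'\in\partial F(x')$ gives $\Lambda(x',z)\le\eps$.

(b) Take $\eps$ so small that $\sum_i|B^i|\le2C_p\mu(K)$ in Lemma~\ref{lm:cover}. Shrink each $B^i$ by the factor $1-\rho$ about its John center to obtain $\tilde B^i$. For $\rho=1/(8pC_p)$ we have $\sum_i|B^i\setminus\tilde B^i|\le\mu(K)/4$. Discard the points $x\in K_i$ for which $\partial F(x)$ misses $\tilde B^i$. Their total $\mu$-measure is at most $\mu(K)/4$.

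For a remaining $x\in K_i$, take $z\in\partial F(x)\cap\tilde B^i$. Then $z+\frac{\rho}{2p}(B^i-B^i)\subseteq B^i$. The vector $x-x_i$ is a subgradient at $z$ of $\Lambda(x_i,\cdot)$, which lies between $0$ and $(4p+4)\eps$ on $B^i$. Hence
\[
x-x_i\in\frac{2p(4p+4)}{\rho}\,D^i,\qquad\text{where }D^i\triangleq\eps(B^i-B^i)^\circ\subseteq D_\eps(x).
\]
So the remaining part of $K_i$ splits into at most $n_0(p)$ Borel cells, each inside a translate of $D^i/8$. Discard the cells of $\mu$-measure less than $c|B^i|$, where $c=1/(8n_0C_p)$. What is left has measure at least $\mu(K)/2$, and each of its points satisfies $\mu(K\cap(x+\frac14D_\eps(x)))\ge c|B_\eps(x)|$.

For fixed $x'$, the set $\{x:\partial F(x)\subseteq B_\eps(x')\}$ has $\mu$-measure at most $|B_\eps(x')|$. Part (a) and Fubini's theorem therefore give
\[
\int_K\frac{\mu\big((x+\frac12D_\eps(x))\setminus K\big)}{|B_\eps(x)|}\,d\mu(x)\le2^p\mu\big((K+\sqrt\eps\,\BB)\setminus K\big)\longrightarrow0 .
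\]
Markov's inequality now provides the points $x_m$.
\end{proof}

\begin{proposition}\label{pr:core}
Let $F$ control $f$, and let $s$ be a Borel map on a Borel set $E\subseteq\R^p$. Suppose that for every $v\in E$, the function $F$ is differentiable at $s(v)$ and $\nabla f(s(v))=v$. Then $s$ is countably $C^1$.
\end{proposition}

\begin{proof}
{\sl Step 1: limits of Jacobians.} Let $F_\eta$ and $f_\eta$ be mollifications, and put $W=\nabla^2F_\eta\succeq I$. The matrix $W^{-1/2}\,\nabla^2f_\eta\,W^{-1/2}$ has norm at most one. Hence $\|\cof\nabla^2f_\eta\|\le\det W$, and
\[
\det(\nabla^2f_\eta+tW)=\sum_{j=0}^pt^{p-j}\sigma_{j,\eta}\det W,\qquad\sigma_{0,\eta}=1,\quad|\sigma_{j,\eta}|\le2^p .
\]
The measures $\mu_\eta=\det W\,dx$ converge weakly to $\mu$. Fix a sequence $\eta\to0$ along which $\sigma_{j,\eta}\mu_\eta\to\sigma_j\mu$ with $|\sigma_j|\le2^p$. We may also assume that the images of $\det\nabla^2f_\eta\,dx$ under $x\mapsto(x,\nabla f_\eta(x))$ converge to a signed measure $\lambda$. This measure is carried by the graph of $T$, and its first marginal is $\sigma_p\mu$.

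For $\chi\in C_c^\infty(\R^p)$, let $u_\chi$ be the second marginal of $\chi(x)\lambda$. The cofactor matrix is divergence free, so every test field $\psi$ satisfies
\[
\Big|\int\chi\,(\operatorname{div}\psi)(\nabla f_\eta)\det\nabla^2f_\eta\,dx\Big|
=\Big|\int\ip{(\cof\nabla^2f_\eta)\nabla\chi}{\psi(\nabla f_\eta)}\,dx\Big|
\le\|\psi\|_\infty\int\|\nabla\chi\|\,d\mu_\eta .
\]
Passing to the limit shows that $u_\chi$ is a function of bounded variation.

By \eqref{eq:lusinN}, we may split $E$ into countably many parts and assume that, for a fixed ball $Q$ with concentric double $2Q$,
\[
s(v)\in Q\quad\text{and}\quad T^{-1}(v)\cap2Q=\{s(v)\}\qquad\forall\,v\in E .
\]
Take $\chi$ equal to one on $Q$ and supported in $2Q$. Then $u_{x_i\chi}=s_i\,u_\chi$ a.e.\ on $E$ for each coordinate $i$. So $s$ is countably $C^1$ on $\{u_\chi\ne0\}$, and it remains to show that $E\cap\{u_\chi=0\}$ is null.

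\medskip
{\sl Step 2: a degenerate set.} Suppose not. Then this set contains a compact set of positive measure on which $s$ is continuous. Let $K$ be its image under $s$. For Borel $K'\subseteq K$, the graph of $T$ has the same intersection with $K'\times\R^p$ as with $2Q\times\nabla f(K')$. Thus $\int_{K'}\sigma_p\,d\mu=\int_{\nabla f(K')}u_\chi=0$, and $\sigma_p=0$ holds $\mu$-a.e.\ on $K$.

The measure $K'\mapsto|\nabla f(K')|$ on $K$ is nonzero, and by \eqref{eq:lusinN} it is absolutely continuous with respect to $\mu$. Recall that $\sigma_0=1$. After passing to a compact subset of $K$ with $\mu(K)>0$, we find $k<p$ and $C_0$ such that
\begin{gather}
\mu(K')\le C_0|\nabla f(K')|\quad\text{for all Borel }K'\subseteq K,\label{eq:spread}\\
\sigma_j=0\text{ on }K\text{ for }j>k,\qquad\sigma_k\text{ has one sign and }|\sigma_k|\ge1/C_0\text{ on }K.\label{eq:rank}
\end{gather}

\medskip
{\sl Step 3: rescaling.} Apply Lemma~\ref{lm:density}(b). Choose matrices $L_m$ such that $L_m^{-1}(B_{\eps_m}(x_m)-B_{\eps_m}(x_m))$ lies between $\BB$ and $p\BB$. Substitute $x=x_m+\eps_mL_m^{-\top}y$, and for $\phi\in\{f,F,g,h\}$ put
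\[
\phi_m(y)\triangleq\eps_m^{-1}\big[\phi(x)-\phi(x_m)-\ip{\nabla\phi(x_m)}{x-x_m}\big].
\]
Gradients are translated and multiplied by $L_m^{-1}$. So the Monge--Amp\`ere measure $\mu_m$ of $F_m$ is the image of $\mu$ divided by $|\det L_m|$, which is comparable to $b_m$. The functions $\sigma_{j,\eta}$ and $\sigma_j$ are unchanged. Thus \eqref{eq:spread} and \eqref{eq:rank} hold for $f_m$ and $\mu_m$ on the image $K_m$ of $K$.

The set $x_m+D_m$ becomes a symmetric convex body $P_m$ between $p^{-1}\BB$ and $\BB$. For some $c'>0$,
\begin{equation}\label{eq:mass}
\mu_m(K_m\cap\tfrac14P_m)\ge c',\qquad\quad\mu_m(\tfrac12P_m\setminus K_m)\to0 .
\end{equation}
By Lemma~\ref{lm:density}(a), $0\le g_m,h_m\le F_m\le1$ on $\frac12P_m$. Along a subsequence, $P_m\to P$, and $g_m,h_m$ converge uniformly on $0.45P$ to Lipschitz convex functions $g_\infty,h_\infty$. Extend these convexly to $\R^p$.

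Let $O$ be the interior of $\beta P$. We choose $\beta\in(0.3,0.4)$ so that the boundary of $O$ is null for every $\mu_m$ and for the Monge--Amp\`ere measure of $g_\infty+h_\infty+\frac12\|\cdot\|^2$. By \eqref{eq:lusinN}, the compact set
\[
Z\triangleq\bigcup_{y\in\operatorname{bd}O}\big(\partial g_\infty(y)-\partial h_\infty(y)\big)
\]
has Lebesgue measure zero.

\medskip
{\sl Step 4: invariance of the degree.} Let $0\le\varphi\in C_c^\infty(\R^p\setminus Z)$. Write $f_{m,\eta}$, $F_{m,\eta}$ and $\mu_{m,\eta}$ for the rescaled mollified objects. Limits of subgradients of converging convex functions are subgradients of the limit. So for large $m$, and then for small $\eta$ and $|t|$, the map $\nabla f_{m,\eta}+t\nabla F_{m,\eta}$ sends $\operatorname{bd}O$ outside the support of $\varphi$. By homotopy invariance of the Brouwer degree,
\[
\int_O\varphi(\nabla f_{m,\eta}+t\nabla F_{m,\eta})\,\det(\nabla^2f_{m,\eta}+t\nabla^2F_{m,\eta})\,dy
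\]
is constant for $t$ near zero. Since $p-k\ge1$, its Taylor coefficient of order $p-k$ vanishes:
\begin{equation}\label{eq:taylor}
\sum_{j=k}^p\int_O\varphi_{j,\eta}\,\sigma_{j,\eta}\,d\mu_{m,\eta}=0,\qquad
\varphi_{j,\eta}\triangleq\frac{D^{j-k}\varphi(\nabla f_{m,\eta})[\nabla F_{m,\eta},\dots,\nabla F_{m,\eta}]}{(j-k)!}.
\end{equation}

The functions $\varphi_{j,\eta}$ are bounded on $\bar O$ by a constant independent of $m$. Since $g_m$ and $h_m$ are differentiable on $K_m$, the value $\varphi_{j,\eta}(y')$ has a limit $\varphi_j(y)$ as $\eta\to0$ and $y'\to y\in K_m\cap\bar O$. The function $\varphi_j$ is continuous, and $\varphi_k=\varphi(\nabla f_m)$. Extend $\varphi_j$ continuously to $\bar O$ with the same bound.

Replacing $\varphi_{j,\eta}$ by $\varphi_j$ in \eqref{eq:taylor} causes an error that is, as $\eta\to0$, at most a constant times $\mu_m(\bar O\setminus K_m)$. Weak convergence and \eqref{eq:rank} then give
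\[
\int_{K_m\cap O}\varphi(\nabla f_m)\,d\mu_m\le C_\varphi\,\mu_m(\bar O\setminus K_m).
\]
The right side tends to zero as $m\to\infty$, by \eqref{eq:mass}.

The gradients of $f_m$ on $O$ lie in a fixed closed ball. Take an open set $Z'\supseteq Z$ with $C_0|Z'|\le c'/2$, and let $\varphi=1$ on that ball outside $Z'$. By \eqref{eq:mass} and \eqref{eq:spread},
\[
c'\le\mu_m(K_m\cap O)\le o(1)+C_0|Z'|\le o(1)+c'/2 ,
\]
which is a contradiction.
\end{proof}

The next theorem allows kinks and nonlinear perturbations.

\begin{theorem}\label{th:branch}
Let $F$ control $f^0,\dots,f^r$, and put $f_a=f^0+\sum_{j=1}^ra_jf^j$. Let $s$ be a Borel map from a Borel set $E\subseteq\R^r$ into $\R^p$. Suppose that for each $a\in E$, at $x=s(a)$, the vectors $\bn f^1(x),\dots,\bn f^r(x)$ form a basis of $\R^p/V(x)$ and $\bn f_a(x)\in V(x)$. Then $s$ is countably $C^1$.
\end{theorem}

\begin{proof}
The case $r=0$ is trivial.

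{\sl The case $r=p$.} Here $F$ is differentiable on $s(E)$. It suffices to treat those $a$ for which $s(a)$ lies in a small neighborhood of a given $x_0=s(a_0)$; we restrict $E$ accordingly. The map $\Gamma=(f^1,\dots,f^p)$ is strictly differentiable at $x_0$ with invertible derivative, so it is bi-Lipschitz near $x_0$. Multiplying $F$ by a constant and subtracting a linear function, we may assume that $F$ also controls $f_{a_0}$ and that $\nabla F(x_0)=0$.

Put $F_\pm=F\pm\frac12f_{a_0}$, and $u_\pm(x)=J(x)^{-1}\nabla F_\pm(x)$ for $x\in s(E)$. In a small enough neighborhood, $\|u_\pm(x)\|_1\le\frac12$. Then $F_\pm-\ip{u_\pm(x)}{\Gamma}$ is convex and is minimized at $x$. Hence the finite convex functions
\[
\tilde F_\pm(y)\triangleq\sup_{x\in s(E)}\big\{F_\pm(x)+\ip{u_\pm(x)}{y-\Gamma(x)}\big\}
\]
satisfy $\tilde F_\pm\circ\Gamma\le F_\pm$, with equality on $s(E)$. If $x\in s(E)$ and $u\in\partial\tilde F_\pm(\Gamma(x))$, then $x$ minimizes $F_\pm-\ip{u}{\Gamma}$, which forces $u=u_\pm(x)$. So $\tilde F_\pm$ are differentiable at $\Gamma(x)$, and for $x=s(a)$,
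\[
\nabla(\tilde F_+-\tilde F_-)(\Gamma(x))=J(x)^{-1}\nabla f_{a_0}(x)=a_0-a .
\]
Proposition~\ref{pr:core}, with control $\tilde F_++\tilde F_-+\frac12\|\cdot\|^2$, shows that $\Gamma\circ s$ is countably $C^1$. Hence so is $s$.

\medskip
{\sl The case $0<r<p$.} For $x=s(a)$, choose $p-r$ coordinates onto which $V(x)$ projects bijectively, and write $x=(x',y)$ accordingly. Choose a rational point $e$ interior to the projection of $\partial F(x)$. Let $\phi$ range over $0,f^0,\dots,f^r$ and the coordinate functions of $x'$. For a small rational $t\in(0,\frac12)$, the point $e$ lies in the projection of each $\partial(F+t\phi)(x)$. There are countably many such choices, so we may assume that they do not depend on $a$.

Define finite convex functions on $\R^r$ by
\[
[\phi](y)\triangleq\min_{u\in\R^{p-r}}\big\{(F+t\phi)(u,y)-\ip{e}{u}\big\}.
\]
For $x=(x',y)=s(a)$, the minimum is attained at $x'$, and $\partial[\phi](y)=\{z:(e,z)\in\partial(F+t\phi)(x)\}$. This set is a singleton, because $\partial(F+t\phi)(x)\subseteq\bn F(x)+t\bn\phi(x)+V(x)$. Thus $\tilde\phi\triangleq([\phi]-[0])/t$ satisfies
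\[
\tilde\phi(y)=\phi(x),\qquad\quad(0,\nabla\tilde\phi(y))\in\bn\phi(x)+V(x).
\]
Since $\R^p=V(x)\oplus(\{0\}\times\R^r)$, the gradients $\nabla\tilde f^1(y),\dots,\nabla\tilde f^r(y)$ form a basis of $\R^r$, and $\nabla\tilde f^0(y)+\sum_ja_j\nabla\tilde f^j(y)=0$. All the $\tilde\phi$ are controlled by $t^{-1}\sum_\phi[\phi]+\frac12\|\cdot\|^2$, which is differentiable at $y$. By the first case, $y$ is a countably $C^1$ function of $a$. Finally, taking for $\phi$ the coordinates of $x'$ shows that $x'$ is a locally Lipschitz function of $y$.
\end{proof}

\section{Consistency of D-stationary Solutions}\label{sec:consistency}

In this section and the next, Assumptions~\ref{as:dc} and~\ref{as:rich} are in force and $F$ is given by \eqref{eq:F}. Let $\mu$ and $\mu_N$ be the Monge--Amp\`ere measures of $F$ and $F_N$. Let $\Pi(x)$ be the orthogonal projector onto $V(x)^\perp$, formed from the population function $F$.

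Let $\Omega_N$ be the event on which the empirical part of Assumption~\ref{as:rich} holds, $N^{-1}\sum_n\ell(\omega^n)\le\E\ell+1$, and $\max_n\ell(\omega^n)\le\delta_N\sqrt N$. Since $\E\ell^2<\infty$, we can choose $\delta_N\to0$ so that $\IP(\Omega_N)\to1$.

Call random sets $S_N\subseteq X$ {\sl dominated} if, for some constant $C$ and all large $N$, on $\Omega_N$,
\[
\IP(S_N\cap E\ne\emptyset\mid\omega^1,\dots,\omega^N)\le C\mu_N(E)\qquad\text{for all Borel }E\subseteq X .
\]
Assumption~\ref{as:rich} implies \eqref{eq:transversal} on $X_0$, as one sees by applying \eqref{eq:basic} to the functions $\sum_{j\ge1}\pm\cM^j$. The same holds for the sample means. Lemma~\ref{lm:volume} and \eqref{eq:crit} thus show that $\cC(\theta)$ is finite for a.e.\ $\theta$ and that the sets $\cC_N(\theta)$ are dominated.

The next lemma says that sample means behave on a dominated set as they do at a fixed point. It takes the place of a uniform law of large numbers.

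\begin{lemma}\label{lm:sampling}
Let the sets $S_N$ be dominated with constant $C$.

{\rm(a)} For every nonrandom Borel set $E\subseteq X$, $\limsup_N\IP(S_N\cap E\ne\emptyset)\le C\mu(E)$.

{\rm(b)} Let $Y(x;\omega)$ be a jointly measurable vector function bounded by a multiple of $1+\ell(\omega)$. For every $t>0$,
\[
\limsup_N\IP\Big(\sup_{x\in S_N}\sqrt N\,\|Y_N(x)-Y(x)\|>t\Big)\le\frac{4C\mu(X)}{t^2}\,\sup_{x\in X}\E\|Y(x;\omega)\|^2 .
\]
\end{lemma}

\begin{proof}
Mixed discriminants of positive semidefinite matrices are nonnegative. So polarization and mollification give
\[
\mu_N=N^{-p}\sum_{I\in\{1,\dots,N\}^p}\MA_I ,
\]
where the mixed Monge--Amp\`ere measure $\MA_I$ is nonnegative and multilinear in the functions $F(\cdot;\omega^n)$, $n\in I$. Comparing with the Monge--Amp\`ere measure of $\sum_{n\in I}F(\cdot;\omega^n)/(1+\ell(\omega^n))$ shows that its mass on a fixed compact set is at most a constant times $\prod_{n\in I}(1+\ell(\omega^n))$. Hence, on $\Omega_N$, the tuples with a repeated index contribute total mass $o(1)$ to that set.

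Almost surely $F_N\to F$ locally uniformly, so $\mu_N\to\mu$ weakly. The law of large numbers for U-statistics then identifies $\E\,\MA_I=\mu$ for every $I$ with distinct entries. This proves (a).

For (b), let $E_N=\{x\in X:\sqrt N\|Y_N(x)-Y(x)\|>t\}$, and fix $I$ with distinct entries. On $\Omega_N$, the $p$ summands indexed by $I$ contribute $o(1)$ uniformly in $x$. So for large $N$,
\[
E_N\subseteq\Big\{x\in X:\Big\|N^{-1/2}\sum_{n\notin I}\big(Y(x;\omega^n)-Y(x)\big)\Big\|>t/2\Big\}.
\]
The set on the right is independent of $\MA_I$. By Fubini's theorem and Chebyshev's inequality, its expected $\MA_I$-measure is at most $4t^{-2}\mu(X)\sup_x\E\|Y(x;\omega)\|^2$. Sum over $I$ and use domination.
\end{proof}

We now localize the problem. For a sequence $\tau_N\downarrow0$, let $X_N$ be the set of $x\in X$ at which
\begin{itemize}
\item[(i)] the directional derivatives of $G_N$ and $\cM^j_N$ differ from those of $G$ and $\cM^j$ by at most $\tau_N$ on unit vectors, and
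\item[(ii)] $\diam\big(\Pi(x)\,\partial F_N(x)\big)\le\tau_N/\sqrt N$.
\end{itemize}
If $\tau_N$ decreases slowly enough, then $\IP(\cC_N(\theta)\subseteq X_N)\to1$. For (i), apply Lemma~\ref{lm:sampling}(b) to directional derivatives along a finite net of directions. For (ii), apply it to $Y(x;\omega)=\diam(\Pi(x)\partial F(x;\omega))$. For each fixed $x$ this variable vanishes almost surely, since the width of $\partial F(x;\omega)$ in any direction of $V(x)^\perp$ is nonnegative with mean zero.

Let $J(x)$ have columns $\bn\cM^1(x),\dots,\bn\cM^q(x)$. By \eqref{eq:transversal}, $\Pi(x)J(x)$ maps onto $V(x)^\perp$ for $x\in X_0$. We can therefore partition $X_0$ into countably many Borel {\sl pieces} $K$, each with the following properties for some $r\ge0$ and $\rho>0$:
\begin{itemize}
\item $\dim V(x)^\perp=r$ and $\Delta(x)\supseteq V(x)\cap\rho\BB$ for all $x\in K$;
\item a fixed set of $r$ columns of $J(x)$, forming a matrix $J_K(x)$, satisfies $\|\Pi(x)J_K(x)a\|\ge\rho\|a\|$ for all $x\in K$ and $a\in\R^r$.
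\end{itemize}
Write $\theta=(a,b)$, where $a\in[-1,1]^r$ corresponds to the chosen columns.

By Lemma~\ref{lm:sampling}(a), finitely many pieces contain $\cC_N(\theta)$ with limiting probability as close to one as we wish. By dominated convergence in $b$, it is thus enough to prove our theorems {\sl for one piece $K$ and one fixed $b$}, for the points of
\[
S_N\triangleq\cC_N(\theta)\cap K\cap X_N .
\]
From now on only $a$ and the sample are random, we work on $\Omega_N$, and all $o_{\IP}$ terms are uniform over $x\in S_N$.

The family indexed by $a$ satisfies \eqref{eq:transversal} on $K$ with some $c>0$, by the two properties of a piece. By (i), its empirical version does so on $K\cap X_N$ for large $N$. So the sets $S_N$ are again dominated.

Let $R(x)\triangleq(\Pi(x)J_K(x))^{-1}\Pi(x)$, where the inverse maps $V(x)^\perp$ to $\R^r$. Let $\alpha(x)\in\R^r$ be the unique solution of $\Pi(x)\bn\cM_{(\alpha,b)}(x)=0$. Then $\alpha(x)-a=-R(x)\bn\cM_\theta(x)$. By \eqref{eq:crit} and (ii), every $x\in S_N$ satisfies
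\begin{equation}\label{eq:alpha}
\alpha(x)-a=R(x)\big[\bn\cM_{N,\theta}(x)-\bn\cM_\theta(x)\big]+O(\tau_N/\sqrt N).
\end{equation}
In particular, $\alpha(x)-a=O(\tau_N)$.

Put $S(a)\triangleq\{x\in K:\alpha(x)=a\}$, a set that contains $\cC(\theta)\cap K$. Its points satisfy $\bn\cM_\theta(x)\in(\E\ell/\rho)\Delta(x)$. Lemma~\ref{lm:volume}, applied with a multiple of $F$, shows that $S(a)$ is finite for a.e.\ $a$. The Lusin--Novikov theorem \cite[Theorem~18.10]{Kec} enumerates these finite sets by Borel maps, and Theorem~\ref{th:branch} applies to each map. Hence $[-1,1]^r$ is, up to a null set, a disjoint union of Borel sets $A_1,A_2,\dots$ such that
\[
S(a)=\{s_{m,1}(a),\dots,s_{m,n_m}(a)\}\qquad\forall\,a\in A_m ,
\]
where the maps $s_{m,i}:\R^r\to\R^p$ are $C^1$ and the listed points are distinct. Let $A_0$ be the rest of $\R^r$.

\begin{lemma}\label{lm:transfer}
With probability tending to one, every $x\in S_N$ has $\alpha(x)$ in the same set $A_m$ as $a$, with $m\ge1$. In that case $x=s_{m,i}(\alpha(x))$ for a unique $i$, and we put $x^*\triangleq s_{m,i}(a)$. For every Borel map $\Psi$ from $K$ into a separable metric space,
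\[
\dist\big(\Psi(x),\Psi(x^*)\big)=o_{\IP}(1).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be a Borel map from $\R^r$ into a separable metric space, and let $\eta>0$. By Lusin's theorem, $\varphi$ is continuous on a compact set $A$ with $\IP(a\notin A)\le\eta$ and $\mu\{x\in K:\alpha(x)\notin A\}\le\eta$. By Lemma~\ref{lm:sampling}(a), outside an event of probability $(C+1)\eta+o(1)$, both $a$ and $\alpha(x)$ lie in $A$ for all $x\in S_N$. Since $\alpha(x)-a=O(\tau_N)$ and $\eta$ is arbitrary, uniform continuity on $A$ gives $\dist(\varphi(\alpha(x)),\varphi(a))=o_{\IP}(1)$.

Apply this to the map equal to $\big(m,\Psi\circ s_{m,1},\dots,\Psi\circ s_{m,n_m}\big)$ on $A_m$ for $m\ge1$, and to $0$ on $A_0$. Its target is a disjoint union, metrized so that different values of $m$ are at distance one.
\end{proof}

No continuity of $\Psi$ is needed in this lemma. That is why d-stationarity survives the limit.

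\begin{theorem}\label{th:consistency}
Under Assumptions~\ref{as:dc} and~\ref{as:rich}, the set $\cC(\theta)$ is finite for a.e.\ $\theta$, and
\[
\sup_{x\in\cD_N(\theta)}\dist(x,\cD(\theta))\to0,\qquad\quad\sup_{x\in\cC_N(\theta)}\dist(x,\cC(\theta))\to0
\]
in probability. Here the supremum over an empty set is zero.
\end{theorem}

\begin{proof}
Lemma~\ref{lm:transfer} with $\Psi(x)=x$ gives $x-x^*=o_{\IP}(1)$. For $\iota\in\{0,1\}$, define
\[
e_\iota(x,\theta)\triangleq\sup\big\{-\cM'_\theta(x;d)-\iota\,[G'(x;d)+G'(x;-d)]\ :\ d\in\operatorname{cone}(X-x),\ \|d\|\le1\big\}.
\]
These functions are nonnegative, Borel in $x$, and uniformly Lipschitz in $\theta$. The zeros of $e_0$ are the d-stationary points, and those of $e_1$ are the critical points.

Let $\Psi_\iota(x)=e_\iota(x,(\alpha(x),b))$. By (i) and \eqref{eq:alpha}, $\Psi_1=O(\tau_N)$ on $S_N$, and $\Psi_0=O(\tau_N)$ on $S_N\cap\cD_N(\theta)$. In the respective cases, Lemma~\ref{lm:transfer} gives $e_\iota(x^*,\theta)=\Psi_\iota(x^*)=o_{\IP}(1)$. But $x^*$ ranges over the finite set $S(a)$, which does not depend on $N$. So, with probability tending to one, every $x^*$ is critical, and $x^*$ is d-stationary whenever $x$ is.
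\end{proof}

\section{Convergence Rate and Asymptotic Distributions}\label{sec:rate}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:dc} and~\ref{as:rich} hold. For a.e.\ $\theta$ and each $x^*\in\cC(\theta)$ there is a $p\times p$ matrix $H=H(x^*,\theta)$, constructed from the population functions alone, with the following properties.

For $\zeta^n\in\partial_C\cL_\theta(x^*;\omega^n)$, the vectors $H\zeta^n$ almost surely do not depend on the choice of subgradient. Given $\theta$, they are i.i.d.\ with mean zero and a finite covariance matrix $\Sigma(x^*,\theta)$.

For every $\delta>0$, with probability tending to one, each $x\in\cC_N(\theta)$ admits $x^*\in\cC(\theta)$ such that
\begin{itemize}
\item[\rm(a)] $x^*$ is d-stationary for $\cM_\theta$ if $x$ is d-stationary for $\cM_{N,\theta}$;
\item[\rm(b)] $\displaystyle\Big\|\,x-x^*+\frac1N\sum_{n=1}^NH\zeta^n\,\Big\|\le\frac{\delta}{\sqrt N}$;
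\item[\rm(c)] $\displaystyle\big|\cM_{N,\theta}(x)-\cM_{N,\theta}(x^*)\big|\le\frac{\delta}{\sqrt N}$.
\end{itemize}
In particular, both suprema in Theorem~\ref{th:consistency} are $O_{\IP}(N^{-1/2})$.
\end{theorem}

\begin{proof}
We keep the reduction and notation of Section~\ref{sec:consistency}, where (a) was proved. For $x^*=s_{m,i}(a)$, define
\[
H(x^*,\theta)\triangleq-Ds_{m,i}(a)\,R(x^*).
\]
The enumeration of $S(a)$ can be chosen jointly Borel in $(a,b)$. The matrix $Ds_{m,i}(a)$ agrees a.e.\ with its approximate derivative in $a$, so $H$ has a jointly measurable version.

The matrix $H$ annihilates $V(x^*)$, and $\partial F(x^*;\omega)-\partial F(x^*;\omega)\subseteq V(x^*)$ almost surely. By \eqref{eq:basic}, $H\zeta^n=H\bn\cL_\theta(x^*;\omega^n)$. This vector is square integrable, with mean $H\bn\cM_\theta(x^*)=0$.

\medskip
{\sl Proof of {\rm(b)}.} Let $Z(x;\omega)=(\bn\cL^j(x;\omega))_{j=0}^q$ and $\mathbb Z_N(x)=\sqrt N(Z_N(x)-Z(x))$. We claim that
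\begin{equation}\label{eq:equi}
\mathbb Z_N(x)-\mathbb Z_N(x^*)=o_{\IP}(1).
\end{equation}
Fix $\tau,t>0$. By joint measurability, $x\mapsto Z(x;\cdot)$ is a Borel map into a separable subspace of $L^2$. So there is a Borel map $x\mapsto\hat x$ with countable range such that $\E\|Z(x;\omega)-Z(\hat x;\omega)\|^2\le\tau^2$ for all $x$. We use three facts.
\begin{itemize}
\item By Lemma~\ref{lm:sampling}(b), the probability that $\|\mathbb Z_N(x)-\mathbb Z_N(\hat x)\|>t$ for some $x\in S_N$ is at most $4C\mu(X)\tau^2/t^2+o(1)$.
\item The set $S(a)$ is independent of the sample. Given $a$, the same event with $S(a)$ in place of $S_N$ has probability at most $\#S(a)\,\tau^2/t^2$.
\item By Lemma~\ref{lm:transfer} with the discrete metric, $\hat x=\widehat{x^*}$ for all $x\in S_N$ with probability tending to one.
\end{itemize}
Letting $N\to\infty$ and then $\tau\downarrow0$ proves \eqref{eq:equi}.

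Since $S(a)$ is finite, $\mathbb Z_N(x^*)=O_{\IP}(1)$. Lemma~\ref{lm:transfer} gives $R(x)-R(x^*)=o_{\IP}(1)$, and $R(x^*)\bn\cM_\theta(x^*)=0$. So \eqref{eq:alpha} becomes
\[
\alpha(x)-a=R(x^*)\,\bn\cM_{N,\theta}(x^*)+o_{\IP}(N^{-1/2}),
\]
and both sides are $O_{\IP}(N^{-1/2})$. As $x-x^*=s_{m,i}(\alpha(x))-s_{m,i}(a)$, differentiability at $a$ of the finitely many maps $s_{m,i}$ gives (b).

\medskip
{\sl Proof of {\rm(c)}.} Put $f=\cM_{N,\theta}$ and $d=x^*-x$. Let $\kappa_N$ be the Hausdorff distance between $\partial F_N(x)$ and $\partial F_N(x^*)$. Convexity of $F_N\pm f$ gives
\[
|f(x^*)-f(x)-\ip{\bn f(x)}{d}|\le F_N(x^*)-F_N(x)-\ip{\bn F_N(x)}{d}\le\kappa_N\|d\| .
\]
Monotonicity of $\partial F_N$ gives $\ip{z-z'}{d}\le\kappa_N\|d\|$ for all $z,z'\in\partial F_N(x)$. Since $\bn f(x)\in\Delta_N(x)$, it follows that $|f(x^*)-f(x)|\le2\kappa_N\|d\|$.

Finally, $\kappa_N=o_{\IP}(1)$. This follows from (i), from Lemma~\ref{lm:transfer} with $\Psi=\partial F$, and from the law of large numbers for directional derivatives at the points of $S(a)$.
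\end{proof}

If $G$ and all $\cM^j$ are twice continuously differentiable near an interior point $x^*$, then $H$ is the inverse Hessian of $\cM_\theta$, and $\Sigma$ is the usual sandwich covariance. In general there is no Hessian to estimate, but resampling recovers the limit law.

\begin{corollary}\label{co:clt}
In the setting of Theorem~\ref{th:main}, let $x^*=x^*(\theta)\in\cC(\theta)$ be a measurable selection, and let measurable points $x^N\in\cC_N(\theta)$ converge to it in probability. The following conditional laws converge weakly, in probability.
\begin{itemize}
\item[\rm(a)] Given $\theta$, the law of $\sqrt N(x^N-x^*)$ converges to the centered Gaussian law with covariance $\Sigma(x^*,\theta)$.
\item[\rm(b)] Given $\theta$, the law of $\sqrt N(\cM_{N,\theta}(x^N)-\cM_\theta(x^*))$ converges to the centered Gaussian law with variance $\operatorname{Var}\cL_\theta(x^*;\omega)$, provided this variance is finite.
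\item[\rm(c)] Let $W^n\ge0$ be i.i.d.\ weights of mean and variance one, independent of $\theta$ and the sample. Suppose the weighted means also satisfy Assumption~\ref{as:rich}. Let $\check x^N\in X_0$ be critical points of $N^{-1}\sum_nW^n\cL_\theta(\cdot;\omega^n)$ that converge to $x^*$ in probability. Given $\theta$ and the sample, the law of $\sqrt N(\check x^N-x^N)$ has the same limit as in {\rm(a)}.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{th:main} and the central limit theorem. The weighted loss satisfies Assumption~\ref{as:dc} with the same population functions, and therefore with the same $H$. Subtracting the two expansions gives
\[
\sqrt N(\check x^N-x^N)=-N^{-1/2}\sum_n(W^n-1)H\zeta^n+o_{\IP}(1).
\]
The conditional multiplier central limit theorem \cite[Section~2.9]{VW} proves (c).
\end{proof}

\begin{remark}
When $X_0=X$, such points $x^N$ exist for every local minimizer $x^*$ of $\cM_\theta$. Indeed, finiteness of $\cC(\theta)$ makes $x^*$ a strict local minimizer, and $\cM_{N,\theta}\to\cM_\theta$ uniformly. There may be many empirical stationary points near $x^*$. By Theorem~\ref{th:main}, they all lie within $o_{\IP}(N^{-1/2})$ of each other, so the solver's choice among them does not affect the limit law.
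\end{remark}

\section{Application: Nonsmooth Least-Squares Regression}\label{sec:application}

We return to Example~\ref{ex:reg} and the ordinary least-squares problem
\begin{equation}\label{eq:ls}
\operatorname*{minimize}_{x\in X}\ \frac1N\sum_{n=1}^N\big(z^n-m(x;\xi^n)\big)^2,\qquad z=z^0+\sum_{j=1}^q\theta_j\psi_j(\xi).
\end{equation}
Assume that $m$ is semialgebraic in $(x,\xi)$. Assume also that $m(\cdot;\xi)$ is a difference of convex functions that are bounded and Lipschitz near $X$, uniformly over the support of $\xi$. The regression models of \cite{QCLP} have these properties when the covariates are bounded.

\begin{theorem}\label{th:regression}
Let $(\xi,z^0)$ have any law with $\E(z^0)^2<\infty$, and let $\psi_1,\psi_2,\dots$ span a dense subspace of the square integrable functions of $\xi$. Suppose the model is identifiable to first order on a Borel set $X_0\subseteq X$: for some $c>0$,
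\begin{equation}\label{eq:ident}
\E\big[m'(x;d;\xi)^2\big]\ge c\|d\|^2\qquad\forall\,x\in X_0,\ d\in\R^p .
\end{equation}
Then, for every sufficiently large $q$, Theorems~\ref{th:consistency} and~\ref{th:main} and Corollary~\ref{co:clt} apply to all stationary points of \eqref{eq:ls} in $X_0$.
\end{theorem}

\begin{proof}
The square is convex and Lipschitz on the range of $m$, so Assumption~\ref{as:dc} follows from the identity in Example~\ref{ex:tilt}.

The functions $m'(x;d;\cdot)$ with $x\in X_0$ and $\|d\|=1$ are uniformly bounded and belong to a semialgebraic family. So they form a VC-subgraph class \cite{Las}, and their closure in $L^2$ is compact \cite[Section~2.6]{VW}. By \eqref{eq:ident}, this closure does not contain zero. Each of its elements therefore has a nonzero inner product with some $\psi_j$. By compactness, $\sum_{j\le q}|\E[\psi_j(\xi)\,m'(x;d;\xi)]|$ is bounded away from zero for all large $q$. This is the population part of Assumption~\ref{as:rich}.

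Multiplying the class by $\psi_j$, or by $W\psi_j$, gives a VC-subgraph class with an integrable envelope. The Glivenko--Cantelli theorem yields the empirical part, with or without weights.
\end{proof}

For amplitude-based phase retrieval, $m(x;\xi)=|x^\top\xi|$ and $|m'(x;d;\xi)|=|d^\top\xi|$ at every $x$, including the origin. So \eqref{eq:ident} holds with $X_0=X$ for every bounded design with $\E\,\xi\xi^\top$ nonsingular, whether discrete, continuous or singular.

For max-affine regression, consider the parameters at which each affine piece is the unique maximum on a set of covariates that is not almost surely contained in a hyperplane. By Fatou's lemma, \eqref{eq:ident} holds on every compact set of such parameters.

\section{The Exceptional Parameters}\label{sec:exceptions}

The first example shows that some parameters must be excluded, even for a single ReLU unit.

\begin{example}
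Let $X=[-2,2]$, let $\xi=\pm1$ with equal probability, and let $m(x;\xi)=\max(x\xi,0)$. Put $z=1+\theta_1$ if $\xi=1$, and $z=\theta_2+\epsilon$ if $\xi=-1$, where $\epsilon$ is an independent random sign. Both assumptions hold with $X_0=X$.

At $\theta=0$, the population risk is $\frac12(1-x_+)^2+\frac12(x_-)^2+\frac12$, and $\cD(0)=\{1\}$. Let $\bar\epsilon$ be the mean response over the observations with $\xi=-1$. With probability tending to $\frac12$ we have $\bar\epsilon>0$, and then $-\bar\epsilon$ is an empirical local minimizer. These minimizers converge to $0\notin\cD(0)$.
\end{example}

The exceptional set in \eqref{eq:inmeasure} may move with $N$. The next result shows that this is unavoidable. Its arithmetic construction is in the spirit of Rudin's counterexample for Riemann sums \cite{Rud}.

\begin{proposition}
There is a family as in Example~\ref{ex:tilt}, with $p=2$ and bounded $\ell$, such that for all $\theta$ in a set of positive measure,
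\[
\limsup_{N\to\infty}\ \IP\Big(\sup_{x\in\cD_N(\theta)}\dist(x,\cD(\theta))>\tfrac12\ \Big|\ \theta\Big)=1 .
\]
\end{proposition}

\begin{proof}
Let $\omega$ be a random sign, with sample mean $\bar\omega_N$. We first construct a $1$-periodic open set $O$, whose complement has positive measure, such that
\begin{equation}\label{eq:sweep}
\limsup_N\IP(t+\bar\omega_N\in O)=1\qquad\text{for a.e.\ }t\notin O .
\end{equation}
For $l\ge1$, choose a finite set $P_l$ of odd primes larger than $l^{10}$ with $\sum_{n\in P_l}1/n\in[l,l+1]$. Let $Q_l$ be their product. Modulo one, each $t$ has a unique form $u+\sum_{n\in P_l}k_n/n$ with $0\le u<1/Q_l$ and $k_n\in\mathbb Z/n\mathbb Z$. The $k_n$ are independent and uniform under Lebesgue measure. Put $I_l(t)=\{n:k_n=0\}$, and let $O$ be the union over $l$ of the interiors of the sets $\{I_l=\emptyset\}$. Its measure per period is at most $\sum_le^{-l}<1$.

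By Markov's inequality and the Borel--Cantelli lemma, almost every $t\notin O$ is irrational and has $1\le\#I_l(t)\le l^3$ for all large $l$. Take $N=\prod_{n\in I_l(t)}n$. Adding $\bar\omega_N$ changes only the $k_n$ with $n\in I_l(t)$, and makes each of them nonzero unless $n$ divides $N\bar\omega_N$. That event has probability $n^{-1}\sum_{k=0}^{n-1}\cos^N(2\pi k/n)=O(n^{-1/2})$. Hence $\IP(t+\bar\omega_N\notin O)=O(l^{-2})$, which proves \eqref{eq:sweep}.

Now let $\phi\ge0$ be smooth and periodic, positive exactly on $O$, with $\phi,|\phi''|\le\frac12$. On $X=[-2,2]^2$, take
\[
\cL_\theta(x;\omega)=-\sqrt{x_1^2+\phi(x_2)^2}+\tfrac12x_2^2-\omega x_2-\ip{\theta}{x}.
\]
The square root plus $x_2^2/4$ is convex, so Assumption~\ref{as:dc} holds. The empirical risk is the population risk with $\theta_2$ replaced by $\theta_2+\bar\omega_N$.

Fix $|\theta_1|<\frac12$, and consider the population risk at $(\theta_1,t)$. An interior point with $\phi(x_2)=0$ has a descent direction along the first axis. Where $\phi(x_2)>0$, the gradient vanishes exactly when
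\[
x_1=-\frac{\theta_1\,\phi(x_2)}{\sqrt{1-\theta_1^2}},\qquad\quad x_2-\sqrt{1-\theta_1^2}\,\phi'(x_2)=t .
\]
The left side of the second equation is an increasing homeomorphism of $\R$ that fixes every point outside $O$. So, for $\theta_2\notin O$, the set $\cD(\theta)$ lies on the boundary of $X$. For $t\in O$ near $\theta_2$, on the other hand, there is a d-stationary point near $(0,\theta_2)$. The conclusion follows from \eqref{eq:sweep}.
\end{proof}

\section{Concluding Remarks}

For difference-of-convex losses, the questions raised in \cite{QCLP} have positive answers for generic problem data. D-stationarity passes from the sample to the population, the rate is $N^{-1/2}$, the limits are Gaussian, and resampling estimates them.

The results have three limitations. They say nothing about a prescribed parameter, such as an exactly specified regression model. The dimension is fixed. And the limit of empirical local minimizers is shown to be d-stationary, but it need not be a local minimizer.

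Two questions remain open. One is whether convergence holds for almost every parameter when the loss is semialgebraic. The other is whether Theorem~\ref{th:regression} has a counterpart for fitted values at parameters where the model is not identifiable.

\begin{thebibliography}{99}

\bibitem{AK} {\sc L.\ Ambrosio and B.\ Kirchheim}. Currents in metric spaces. {\sl Acta Mathematica} 185 (2000) 1--80.

\bibitem{ADS} {\sc F.\ Areces, J.C.\ Duchi and M.\ Sommers}. Random tilts to find stationary points in stochastic convex optimization. {\sl arXiv:2609.17798} (2026).

\bibitem{DD} {\sc D.\ Davis and D.\ Drusvyatskiy}. Graphical convergence of subgradients in nonconvex optimization and learning. {\sl Mathematics of Operations Research} 47 (2022) 209--231.

\bibitem{DDJ} {\sc D.\ Davis, D.\ Drusvyatskiy and L.\ Jiang}. Asymptotic normality and optimality in nonsmooth stochastic approximation. {\sl The Annals of Statistics} 52 (2024) 1485--1508.

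\bibitem{DIL} {\sc D.\ Drusvyatskiy, A.D.\ Ioffe and A.S.\ Lewis}. Generic minimizing behavior in semialgebraic optimization. {\sl SIAM Journal on Optimization} 26 (2016) 513--534.

\bibitem{EG} {\sc L.C.\ Evans and R.F.\ Gariepy}. {\sl Measure Theory and Fine Properties of Functions}. CRC Press (1992).

\bibitem{ELR} {\sc G.\ Ewald, D.G.\ Larman and C.A.\ Rogers}. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. {\sl Mathematika} 17 (1970) 1--20.

\bibitem{Fig} {\sc A.\ Figalli}. {\sl The Monge--Amp\`ere Equation and Its Applications}. European Mathematical Society (2017).

\bibitem{FPR} {\sc J.H.G.\ Fu, D.\ Pokorn\'y and J.\ Rataj}. Kinematic formulas for sets defined by differences of convex functions. {\sl Advances in Mathematics} 311 (2017) 796--832.

\bibitem{Kec} {\sc A.S.\ Kechris}. {\sl Classical Descriptive Set Theory}. Springer (1995).

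\bibitem{KR} {\sc A.J.\ King and R.T.\ Rockafellar}. Asymptotic theory for solutions in statistical estimation and stochastic programming. {\sl Mathematics of Operations Research} 18 (1993) 148--162.

\bibitem{Las} {\sc M.C.\ Laskowski}. Vapnik--Chervonenkis classes of definable sets. {\sl Journal of the London Mathematical Society} 45 (1992) 377--384.

\bibitem{MBM} {\sc S.\ Mei, Y.\ Bai and A.\ Montanari}. The landscape of empirical risk for nonconvex losses. {\sl The Annals of Statistics} 46 (2018) 2747--2774.

\bibitem{PZ} {\sc D.\ Pavlica and L.\ Zaj\'{\i}\v{c}ek}. On the directions of segments and $r$-dimensional balls on a convex surface. {\sl Journal of Convex Analysis} 14 (2007) 149--167.

\bibitem{PR} {\sc D.\ Pokorn\'y and J.\ Rataj}. Normal cycles and curvature measures of sets with d.c.\ boundary. {\sl Advances in Mathematics} 248 (2013) 963--985.

\bibitem{QCLP} {\sc Z.\ Qi, Y.\ Cui, Y.\ Liu and J.S.\ Pang}. Statistical analysis of stationary solutions of coupled nonconvex nonsmooth empirical risk minimization. arXiv preprint (October 2019).

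\bibitem{Rud} {\sc W.\ Rudin}. An arithmetic property of Riemann sums. {\sl Proceedings of the American Mathematical Society} 15 (1964) 321--324.

\bibitem{SX} {\sc A.\ Shapiro and H.\ Xu}. Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. {\sl Journal of Mathematical Analysis and Applications} 325 (2007) 1390--1399.

\bibitem{SR} {\sc J.E.\ Spingarn and R.T.\ Rockafellar}. The generic nature of optimality conditions in nonlinear programming. {\sl Mathematics of Operations Research} 4 (1979) 425--430.

\bibitem{TR1} {\sc L.\ Tian and J.O.\ Royset}. Failure of uniform laws of large numbers for subdifferentials and beyond. {\sl arXiv:2511.16568} (2025).

\bibitem{TR2} {\sc L.\ Tian and J.O.\ Royset}. Lipschitzian SLLNs for random functions. {\sl arXiv:2607.20411} (2026).

\bibitem{VW} {\sc A.W.\ van der Vaart and J.A.\ Wellner}. {\sl Weak Convergence and Empirical Processes}. Springer (1996).

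\bibitem{WDJ} {\sc P.\ Wang, M.\ D\'{\i}az and L.\ Jiang}. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. {\sl arXiv:2611.01384} (2026).

\bibitem{Zaj} {\sc L.\ Zaj\'{\i}\v{c}ek}. On the differentiation of convex functions in finite and infinite dimensional spaces. {\sl Czechoslovak Mathematical Journal} 29 (1979) 340--348.

\end{thebibliography}
\end{document}
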